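# Simple odd β-cycle inequalities need long closed walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simple odd β-cycle inequalities for the multilinear polytope are indexed by closed walks in a hypergraph. Del Pia and Walter conjectured that walks which properly contain a β-cycle are redundant. We disprove this already for cubic polynomials: in arbitrarily large hypergraphs whose β-cycles have length at most 15, a walk through all edges defines a facet of the multilinear polytope.

For hypergraphs with $m$ edges and unbounded rank we show more. One walk can close an integrality gap of which all inequalities supported on β-cycles close only a fraction $O(1/m)$. Deciding whether a walk defines a facet of the multilinear polytope is NP-complete. The walk length needed to describe the simple odd β-cycle relaxation is $\Theta(m^2)$ in the worst case. A $(\min,+)$-circuit that computes the largest violation can require $\Omega(m^5/\log^6 m)$ gates, on instances where the bound for the separation algorithm of Del Pia and Walter is $O(m^5)$.

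Finally, in degree four, objectives with one fixed sign pattern can require every inequality of a cycle.

## 1 Introduction

A *binary polynomial optimization* problem asks for a maximizer of a polynomial over $\{0,1\}^V$. The nonlinear monomials form the edges of a hypergraph $G=(V,E)$. Edges are distinct sets of at least two nodes, and the *rank* of $G$ is the largest size of an edge. With one additional variable per edge, the problem is to maximize a linear function over the *multilinear polytope*
$$\mathrm{ML}(G):=\operatorname{conv}\Big\{z\in\{0,1\}^{V\cup E}: z_e=\prod_{v\in e}z_v\ \ \forall e\in E\Big\},$$
which is full-dimensional [4].

We write $y_v:=1-z_v$ and $y(U):=\sum_{v\in U}y_v$. The *standard relaxation* consists of the points of $[0,1]^{V\cup E}$ with $z_e\le z_v$ for $v\in e$ and $z_e+y(e)\ge1$ for $e\in E$. If edges $f_1,\dots,f_r$ other than $e$ meet $e$ in pairwise disjoint nonempty sets, the *flower inequality* [5, 3] with center $e$ and these neighbors is
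$$z_e+\sum_{j=1}^r(1-z_{f_j})+y\big(e\setminus(f_1\cup\dots\cup f_r)\big)\ge1 .$$
Adding those with at most two neighbors to the standard relaxation gives $\mathrm{FR}(G)$.

Del Pia and Di Gregorio [3] extended the odd cycle inequalities for graphs [2, 15] to β-cycles of hypergraphs. Del Pia and Walter [7] then defined the *simple odd β-cycle inequalities* and gave a separation algorithm for points of $\mathrm{FR}(G)$ with running time $O(|E|^5+|V|^2|E|)$. Adding these inequalities to $\mathrm{FR}(G)$ gives the relaxation $\mathrm{CR}(G)$. Later work includes the complete edge relaxation [6] and the spanning-tree inequalities [8].

Despite their name, the inequalities of [7] are defined for closed walks. For graphs this makes no difference, since the odd cycle inequalities that define facets are those of chordless cycles [2, 15]. Conjecture 12 of [7] asserts, in the same spirit, that an inequality is redundant for $\mathrm{CR}(G)$ whenever a proper subsequence of its walk is a β-cycle. The simple inequalities are also described as a subclass of those of [3], both in [7] and in the recent paper [8]. We know of no earlier counterexample to either statement.

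**Contribution.** We show that both statements fail, and we determine how long the walks have to be. Let $m:=|E|$.

- In rank three, a walk through all $m$ edges can define a facet of $\mathrm{ML}(G)$ although every β-cycle has length at most 15 (Theorem 5).
- In unbounded rank, one walk can close an entire integrality gap, while all valid inequalities supported on β-cycles together close at most a fraction $8/(m-1)$ of it (Theorem 7).
- Walks of length at most $4m^2$ always describe $\mathrm{CR}(G)$. In unbounded rank, length $m^2/5$ can be necessary (Theorem 11).

We also obtain limits on three further improvements discussed in [7]. The first is a test for facets, analogous to checking that a cycle has no chord. In unbounded rank, recognizing the walks that define facets of $\mathrm{ML}(G)$ is NP-complete (Theorem 8).

The second is faster separation. In unbounded rank, $(\min,+)$-circuits that compute the largest violation cannot lower the exponent 5, even if $G$ is fixed and arbitrary affine functions of $z$ are available for free (Theorem 12). Separation is also at least as hard as detecting a 5-clique (Proposition 13).

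The third is to discard inequalities using only the signs of the objective, as is possible for the cut polytope [13]. In rank four there are cycles for which no such rule can discard a single inequality (Theorem 14).

**Outline.** Section 2 recalls the inequalities. Section 3 gives a facet criterion, which we apply to redundancy in Section 4. Section 5 concerns the length of the walks, Section 6 separation, and Section 7 sign patterns. Section 8 discusses the scope of the results.

## 2 Simple odd β-cycle inequalities

Let $[k]:=\{1,\dots,k\}$. Indices along a walk of length $k$ are taken modulo $k$.

**Definition 1** ([7]). A *closed walk* of length $k\ge3$ is a sequence $C=v_1,e_1,\dots,v_k,e_k,v_1$ with $e_i\in E$, $v_i\in e_{i-1}\cap e_i$ and $e_{i-1}\cap e_i\cap e_{i+1}=\varnothing$ for all $i$. Given a *signature* $\sigma:[k]\to\{\pm\}$, the pair $(C,\sigma)$ is *odd* if the number of negative signs is odd. Put
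$$x_i:=\begin{cases}y(e_{i-1}\cap e_i)&\text{if }(\sigma(i-1),\sigma(i))=(-,-),\\ 1-z_{e_{i-1}}&\text{if }(\sigma(i-1),\sigma(i))=(+,-),\\ 1-z_{e_i}&\text{if }(\sigma(i-1),\sigma(i))=(-,+),\\ y_{v_i}&\text{if }(\sigma(i-1),\sigma(i))=(+,+),\end{cases}$$
and
$$s_i:=\begin{cases}2z_{e_i}-1+x_i+x_{i+1}+2y\big(e_i\setminus(e_{i-1}\cup e_{i+1})\big)&\text{if }\sigma(i)=-,\\ (1-z_{e_i}-x_i)+(1-z_{e_i}-x_{i+1})&\text{if }\sigma(i)=+.\end{cases}$$
Let $\ell_{(C,\sigma)}:=\sum_is_i$. For odd $(C,\sigma)$, the *simple odd β-cycle inequality* is $\ell_{(C,\sigma)}(z)\ge1$.

This is a compact form of [7, Definition 2]. For a negative index, $s_i$ is the building block called $s^{\mathrm{odd}}$, $s^{\mathrm{one}}$ or $s^{\mathrm{two}}$ there, according to the number of positive neighbors. For a positive index, each bracket is zero or a building block $z_v-z_{e_i}$. Any three consecutive edges of a closed walk are distinct.

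**Lemma 2.** *Let $z\in\mathrm{FR}(G)$. Then $s_i\ge0$ for all $i$. If $(C,\sigma)$ is odd, then $\ell_{(C,\sigma)}(z)\ge|2x_j-1|$ for all $j$.*

*Proof.* If $\sigma(i)=+$, both brackets are nonnegative, so $s_i\ge|x_i-x_{i+1}|$.

If $\sigma(i)=-$, write $s_i=2r+d$, where $r:=z_{e_i}+y(e_i\setminus(e_{i-1}\cup e_{i+1}))\ge0$ and $d:=x_i+x_{i+1}-1$. The inequality $r+d\ge0$ is a standard inequality or a flower inequality with at most two neighbors. Hence $s_i\ge|d|$.

With $\xi_i:=x_i-\frac12$, both cases read $s_i\ge|\xi_{i+1}-\sigma(i)\xi_i|$. The triangle inequality around an odd walk gives $\sum_is_i\ge2|\xi_j|$. ∎

At a binary point each $x_j$ is an integer, so the lemma also recovers the validity of the inequalities.

A *β-cycle* is a cyclic sequence $v_1,e_1,\dots,v_k,e_k,v_1$ of distinct nodes and distinct edges, with $k\ge3$, in which $v_i$ lies in $e_{i-1}$ and $e_i$ and in no other edge of the sequence. As in [7], an inequality is *redundant* for $\mathrm{CR}(G)$ if it does not define a facet of it. Since $\mathrm{ML}(G)\subseteq\mathrm{CR}(G)$ is full-dimensional, a simple odd β-cycle inequality that defines a facet of $\mathrm{ML}(G)$ is not redundant.

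## 3 Facets from closed walks

Our first construction is an odd cycle in which one node may occupy several positions.

**Definition 3.** Let $k\ge5$ be odd. For each $v$ in a finite set $V$, let $S_v\subseteq[k]$ be a nonempty set of *positions* with pairwise cyclic distance at least three. Suppose that the matrix $A\in\{0,1\}^{[k]\times V}$ with columns $\mathbf 1_{S_v}$ has rank $k$. Put $U_i:=\{v:i\in S_v\}$ and $e_i:=U_i\cup U_{i+1}$. We call $G=(V,\{e_1,\dots,e_k\})$ a *ring*.

The rank condition makes the sets $U_i$ nonempty and the edges distinct. The distance condition gives $e_{i-1}\cap e_i=U_i$ and $e_{i-1}\cap e_i\cap e_{i+1}=\varnothing$. Thus any choice of $v_i\in U_i$ gives a closed walk. With all signs negative, its inequality is
$$\ell(z)=\sum_{i=1}^k(2z_{e_i}-1+x_i+x_{i+1})\ge1,\qquad x=Ay. \tag{1}$$

A *pattern* is a vector $x\in\{0,1\}^k$ with $x_p=x_{p+1}$ for exactly one index $p$, its *defect*. Each defect belongs to two complementary patterns, so there are $2k$ patterns. A set $Y\subseteq V$ *realizes* $x$ if $A\mathbf 1_Y=x$, that is, if the sets $S_v$ with $v\in Y$ partition the support of $x$. Let $D\subseteq\ker A$ be the span of all differences $\mathbf 1_Y-\mathbf 1_{Y'}$ for which $Y$ and $Y'$ realize the same pattern.

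**Lemma 4.** *For a ring $G$, inequality (1) defines a facet of $\mathrm{ML}(G)$ if and only if every pattern is realized and $\dim D=|V|-k$.*

*Proof.* At a vertex of $\mathrm{ML}(G)$, the $i$th summand of (1) equals $|x_i+x_{i+1}-1|$. The vertex is tight exactly when one summand is one and all others vanish. In that case every $x_i$ occurs in a vanishing summand and is therefore binary. So the tight vertices are those whose *zero set* $\{v:z_v=0\}$ realizes a pattern.

The pattern determines the edge coordinates: $z_{e_i}=1$ exactly when $x_i=x_{i+1}=0$. The resulting $2k$ vectors $(x,z_E)$ are affinely independent. Indeed, on these vectors the affine functions $z_{e_p}$ and $z_{e_p}+x_p+x_{p+1}-1$ are the indicators of the two patterns with defect $p$.

Suppose that $r$ patterns are realized, and choose one tight vertex for each. The direction space of the face is spanned by the differences of these vertices and by $D\times\{0\}$. The linear part of $z\mapsto(x,z_E)$ is injective on the span of the differences and vanishes on $D\times\{0\}$. Hence the face has dimension $r-1+\dim D$. Since $r\le2k$ and $\dim D\le|V|-k$, this equals $|V|+k-1$ exactly under the stated conditions. ∎

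## 4 Redundancy

We begin with counterexamples of rank three.

**Theorem 5.** *For every $r\ge1$ there is a ring $G$ of rank three with $k=8r+3$ edges such that (1) defines a facet of $\mathrm{ML}(G)$ and every β-cycle of $G$ has length at most 15. The walk can be chosen to have a β-cycle as a proper subsequence. In particular, Conjecture 12 of [7] is false.*

*Proof.* For $s\in[r]$ put
$$i_s:=2s,\qquad j_s:=k-6s+1,\qquad l_s:=k-6s+4.$$
These $3r$ positions are distinct, and no two are adjacent. Going forward, the distance from $i_s$ to $j_s$ is $8(r-s)+4$, and the distance from $l_s$ to $i_s$ is $8s-4$. Both are even and at least four.

Take a node $w_i$ with position set $\{i\}$ for each $i\notin\{i_1,\dots,i_r\}$. For each $s$, take nodes $a_s$ and $b_s$ with position sets $\{i_s,j_s\}$ and $\{i_s,l_s\}$. The columns of the $w_i$ and $a_s$ span $\mathbb R^k$. We obtain a ring of rank three with $k+r$ nodes.

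*The facet.* Let $x$ be a pattern with $x_{i_s}=1$. Then $x_{j_s}=1$ unless the defect lies in $\{i_s,\dots,j_s-1\}$. Likewise $x_{l_s}=1$ unless it lies in the cyclic interval $\{l_s,\dots,i_s-1\}$. These intervals are disjoint, so $a_s$ or $b_s$ can cover position $i_s$. The choices for different $s$ do not interact, and nodes $w_i$ cover the remaining support. Thus every pattern is realized.

If the defect is $j_s$ and $x_{i_s}=1$, both choices are possible. Hence $\mathbf 1_{\{a_s,w_{l_s}\}}-\mathbf 1_{\{b_s,w_{j_s}\}}\in D$. These $r$ vectors are independent, and Lemma 4 applies.

*The β-cycles.* Going forward, let $L_s$ consist of the edges strictly between $e_{l_s}$ and $e_{i_s-1}$, and $R_s$ of those strictly between $e_{i_s}$ and $e_{j_s-1}$. Then
$$|L_s|=8s-6,\qquad |R_s|=8(r-s)+2.$$
The positions of $a_t$ and $b_t$ lie strictly between $l_s$ and $i_s$ if $t<s$, and strictly between $i_s$ and $j_s$ if $t>s$. Therefore the only edges outside $L_s$ that meet an edge of $L_s$ are $e_{l_s}$ and $e_{i_s-1}$. The corresponding edges for $R_s$ are $e_{i_s}$ and $e_{j_s-1}$.

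A β-cycle with edges in both $L_s$ and $R_s$ must thus contain all four of these edges. Each of $a_s$ and $b_s$ lies in three of them, so neither is a node of the cycle. But $e_{i_s}=\{a_s,b_s,w_{i_s+1}\}$ must contain two nodes of the cycle, a contradiction.

Now take any β-cycle. If it avoids $L_r$ or $R_1$, it has at most 9 edges. Otherwise the least $s$ for which it meets $L_s$ is at least two. The cycle then avoids $L_{s-1}$ and $R_s$, and has at most $k-|L_{s-1}|-|R_s|=15$ edges.

Finally, $j_r=2r+4$. If we choose $v_{2r}=v_{2r+4}=a_r$, the part of the walk between these positions is a β-cycle of length four. ∎

**Example 6.** For $r=1$ we have $U_2=\{a,b\}$, $U_6=\{a,w_6\}$, $U_9=\{b,w_9\}$, and $U_i=\{w_i\}$ for all other $i\in[11]$. The facet is
$$\sum_{i=1}^{11}z_{e_i}+\sum_{i\ne2}(1-z_{w_i})+2(1-z_a)+2(1-z_b)\ge6.$$
It is not a multiple of an odd β-cycle inequality of [3], since those have coefficients in $\{0,\pm1\}$. ⋄

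The next theorem shows that restricting to β-cycles can lose almost all the strength of $\mathrm{CR}(G)$.

**Theorem 7.** *For every $k\ge11$ with $k\equiv3\pmod4$ there is a ring $G$ with $k$ edges and $2k$ nodes such that:*

1. *Every β-cycle has length at most 8.*
2. *Inequality (1) defines a facet of $\mathrm{ML}(G)$. When it is scaled to have edge coefficients one, each of $1,\dots,(k+1)/4$ is the coefficient of some $y_v$.*
3. *The minimum of $\ell$ is $0$ over $\mathrm{FR}(G)$, and $1$ over $\mathrm{CR}(G)$ and $\mathrm{ML}(G)$.*
4. *For $2\le t\le k-1$, some point with $\ell=t/(k-1)$ satisfies all flower inequalities and all valid inequalities for $\mathrm{ML}(G)$ that involve at most $t$ edge variables.*

With $t=8$, the last item covers every valid inequality whose edge variables belong to one β-cycle. This includes all odd β-cycle inequalities of [3].

*Proof.* For $j\in[k]$ take nodes $a_j$ and $b_j$ with
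$$S_{a_j}:=\{i\in[k]:i\le j,\ i\equiv j\ (\mathrm{mod}\ 4)\},\qquad S_{b_j}:=\{i\in[k]:i\ge j,\ i\equiv j\ (\mathrm{mod}\ 4)\}.$$
The distance condition holds because $k\equiv3\pmod4$. The columns of the $a_j$ form a triangular matrix with unit diagonal, so this is a ring. In this proof node indices are not cyclic, and nodes with indices outside $[k]$ are omitted.

*Item 1.* The nodes split into eight classes, by letter and residue. Within a class, the sets of edges containing the nodes are nested. For two nodes of a β-cycle these sets are incomparable. So a β-cycle has at most one node from each class.

*Item 2.* The two patterns with defect $p$ are realized by
$$Y_p^1:=\{a_p,a_{p-2},b_{p+1},b_{p+3}\},\qquad Y_p^0:=\{a_{p-1},a_{p-3},b_{p+2},b_{p+4}\}.$$
For $-3\le j\le k$ let $P_j:=\{a_j,b_{j+4}\}$. These $k+4$ sets are nonempty and pairwise disjoint, and $A\mathbf 1_{P_j}$ is the indicator of the residue class of $j$. If $h\equiv j+2\pmod4$, then $P_j\cup P_h$ realizes a pattern with defect $k$ that depends only on the parity of $j$.

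Hence $\mathbf 1_{P_j}-\mathbf 1_{P_{j'}}\in D$ whenever $j\equiv j'\pmod4$. These vectors span a space of dimension $(k+4)-4=|V|-k$, and Lemma 4 applies. The coefficient of $y_{a_j}$ in $\ell/2$ is $\lceil j/4\rceil$.

*Items 3 and 4.* For $p\in[k-1]$, let $q^p$ be the midpoint of the vertices with zero sets $Y_p^1$ and $Y_p^0$. Let $\bar q^p$ be the midpoint of those with zero sets $P_p\cup P_{p-2}$ and $P_{p-1}\cup P_{p-3}$.

The two pairs of zero sets partition the same set of nodes. Thus $q^p$ and $\bar q^p$ have the same node coordinates, and these satisfy $x_i=\frac12$ for all $i$. The only nonzero edge coordinate of $q^p$ is $z_{e_p}=\frac12$, and that of $\bar q^p$ is $z_{e_k}=\frac12$.

For $I\subseteq[k-1]$ with $|I|=t$, put
$$z^I:=\frac1{k-1}\Big(\sum_{p\in I}\bar q^p+\sum_{p\in[k-1]\setminus I}q^p\Big)\in\mathrm{ML}(G).$$
All these points have the same node coordinates. Give $\hat z$ these node coordinates, put $\hat z_{e_k}:=t/(2(k-1))$, and set its other edge coordinates to zero. Then $\ell(\hat z)=t/(k-1)$.

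The point $\hat z$ agrees with $z^I$ on all nodes, on $e_k$, and on all $e_p$ with $p\in I$. So it satisfies every valid inequality with at most $t$ edge variables. Flower inequalities with two or more neighbors hold because all edge coordinates are at most $\frac12$. This proves item 4.

Setting $\hat z_{e_k}$ to zero gives a point with $\ell=0$. It lies in $\mathrm{FR}(G)$, because $z_e=0$ and $y(e)=1$ for all edges. Together with Lemma 2 and item 2, this proves item 3. ∎

One might hope to replace the condition in the conjecture by a finer notion of chord. For facets of $\mathrm{ML}(G)$, the next result rules out any efficiently testable characterization unless P = NP.

**Theorem 8.** *Deciding whether a given simple odd β-cycle inequality defines a facet of $\mathrm{ML}(G)$ is NP-complete, even if its walk uses every edge of $G$ exactly once and all signs are negative.*

*Proof.* A nontrivial valid inequality defines a facet exactly when it has $|V|+|E|$ affinely independent tight vertices. So the problem is in NP.

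We reduce from the NP-complete problem of deciding whether a family of 3-subsets of $[n]$, $n\ge3$, contains a partition of $[n]$ [9]. Add all sets $[n]\setminus\{h\}$ and call the resulting family $\mathcal T$. The answer is unchanged, since $\mathcal T$ has no singletons. The incidence vectors of $\mathcal T$ now span $\mathbb R^n$.

Put $k:=8n+5$ and $I:=\{4,8,\dots,4n\}$. Let $I_h:=\{4h\}$ for $h\in[n]$ and $I_{n+1}:=I$. For $h\in[n+1]$ let $l_h:=4n+1+2h$ and $j_h:=8n+6-2h$. The $l_h$ are odd, the $j_h$ are even, and
$$4n+3=l_1<\dots<l_{n+1}=j_{n+1}-1<j_{n+1}<\dots<j_1=k-1.$$
Take the following nodes.

| node | index | positions |
|---|---|---|
| $w_i$ | $i\in[k]\setminus I$ | $\{i\}$ |
| $a_h$ | $h\in[n+1]$ | $I_h\cup\{j_h\}$ |
| $b_h$ | $h\in[n+1]$ | $I_h\cup\{l_h\}$ |
| $c_T$ | $T\in\mathcal T$ | $\{4h:h\in T\}$ |

The distance condition holds, and the columns of the $w_i$ and of $a_1,\dots,a_n$ span $\mathbb R^k$. So this is a ring.

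*Patterns.* For $p\in[k]$, let $x^p$ be the pattern supported on the even $i\le p$ and the odd $i>p$. The other patterns are $\mathbf 1-x^p$. Only positions in $I$ need attention, as the nodes $w_i$ cover the rest.

- For $\mathbf 1-x^p$, use the $a_h$ with $h\in[n]$ and $4h>p$.
- For $x^p$ with $p<l_1$, use the $b_h$ with $h\in[n]$ and $4h\le p$.
- For $x^p$ with $l_1\le p<l_{n+1}$, use $b_{n+1}$.
- For $x^p$ with $p>l_{n+1}$, use $a_{n+1}$.

The remaining pattern $x^{l_{n+1}}$ is one on $I$ and zero at all $j_h$ and $l_h$. It is realized exactly when $\mathcal T$ contains a partition of $[n]$.

*The space $D$.* Identify nodes with unit vectors, and put $\alpha_h:=a_h-w_{j_h}$ and $\gamma_h:=b_h-w_{l_h}$. The pattern $x^k$ has a realization containing $a_1,\dots,a_n$. In it we may exchange $\{a_h:h\in T\}$ for $\{c_T\}\cup\{w_{j_h}:h\in T\}$. We may also exchange $\{a_1,\dots,a_n,w_{j_{n+1}}\}$ for $\{a_{n+1},w_{j_1},\dots,w_{j_n}\}$. The analogous exchanges work for $x^{4n}$ and the $b_h$. Modulo $D$ we obtain
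$$c_T\equiv\sum_{h\in T}\alpha_h\equiv\sum_{h\in T}\gamma_h,\qquad\alpha_{n+1}\equiv\sum_{h\in[n]}\alpha_h,\qquad\gamma_{n+1}\equiv\sum_{h\in[n]}\gamma_h.$$
Since $\mathcal T$ spans $\mathbb R^n$, it follows that $\alpha_h\equiv\gamma_h$ for $h\in[n]$. Hence $\mathbb R^V/D$ is spanned by the $k-n$ vectors $w_i$ and by $\alpha_1,\dots,\alpha_n$. So $\dim D=|V|-k$ always holds.

By Lemma 4, (1) defines a facet exactly when the partition exists. ∎

## 5 Length of the walks

The walks above use each edge once. We now show that $\mathrm{CR}(G)$ can need much longer walks, starting with the matching upper bound.

**Lemma 9.** *Let $G$ have $m$ edges. For every odd $(C,\sigma)$ there is an odd $(C',\sigma')$ of length at most $4m^2$ with $\ell_{(C',\sigma')}\le\ell_{(C,\sigma)}$ on $\mathrm{FR}(G)$.*

*Proof.* We split the walk, much as in [7, Proposition 11]. If it is longer than $4m^2$, two indices $i<j$ have the same tuple $(e_{i-1},\sigma(i-1),e_i,\sigma(i))$. Consider
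$$C_1:=v_i,e_i,\dots,e_{j-1},v_i,\qquad C_2:=v_j,e_j,\dots,e_{i-1},v_j,$$
with the inherited signs. Both have length at least three, and their consecutive triples of edges are triples of $C$. So they are closed walks.

The summands of $\ell$ are unchanged, except that $s_{i-1}$ and $s_{j-1}$ exchange the terms $x_i$ and $x_j$, which have the same coefficient. Hence $\ell_{(C,\sigma)}$ is the sum of the functions of the two parts. One part is odd, and the function of the other is nonnegative by Lemma 2. The claim follows by induction. ∎

For the lower bounds we use the condition $e_{i-1}\cap e_i\cap e_{i+1}=\varnothing$ to prescribe how a walk may continue.

Let $X$ be the disjoint union of five *layers* $X_1,\dots,X_5$ of size $N$, indexed modulo five. Let $\mathcal B$ be a family of subsets of $X$, called *blockers*. The *layered hypergraph* has nodes $u_1,\dots,u_5$, a node $w_a$ for each $a\in X$, and a node $t_B$ for each $B\in\mathcal B$. Its $5N$ edges are
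$$e_a:=\{u_i,u_{i+1},w_a\}\cup\{t_B:a\in B\},\qquad a\in X_i.$$
A *tour* is a cyclic sequence of elements of $X$ that runs through the layers in their cyclic order, one or more times, such that no blocker contains three consecutive elements.

For $0\le\varepsilon\le1$, let $z^\varepsilon$ have all edge coordinates zero, and let $y_{u_i}=\frac12$, $y_{w_a}=\frac\varepsilon2$ and $y_{t_B}=0$. Every point of the unit cube with $z_e=0$ and $y(e)\ge1$ for all $e$ lies in $\mathrm{FR}(G)$. In particular, $z^\varepsilon$ does.

**Lemma 10.** *The simple odd β-cycle inequalities violated by $z^\varepsilon$ are exactly those of the tours of odd length $k$ with $k\varepsilon<1$, taken with all signs negative. For these, $\ell(z^\varepsilon)=k\varepsilon$.*

*Proof.* Consider a violated inequality. By Lemma 2, $0<x_j<1$ for all $j$. If some sign were positive, two consecutive signs would differ, and there $x_j=1$. So all signs are negative and the length is odd.

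Two distinct edges have an intersection of $y$-weight $1$, $\frac12$ or $0$, according as their layers are equal, adjacent or neither. Thus consecutive edges of the walk lie in adjacent layers. The walk cannot change direction, since three consecutive edges would then share a node $u_i$.

Three edges from three consecutive layers have a common node exactly when a blocker contains their three elements. So, up to reversal, the walk is a tour. Conversely, every tour gives a closed walk, and with negative signs each of its summands equals $\varepsilon$. ∎

**Theorem 11.** *For every hypergraph with $m$ edges, $\mathrm{CR}(G)$ is described by $\mathrm{FR}(G)$ and the inequalities of walks of length at most $4m^2$.*

*For every odd $N$ there is a hypergraph with $m=5N$ edges and $O(m^2)$ nodes such that some facet inequality of $\mathrm{CR}(G)$ is not implied by $\mathrm{FR}(G)$ and the inequalities of all walks shorter than $m^2/5$.*

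*Proof.* The first statement follows from Lemma 9. In particular, $\mathrm{CR}(G)$ is a polytope.

For the second, consider the digraph on $X$ with all arcs from each $X_i$ to $X_{i+1}$. It has an Euler circuit $W$, whose length $5N^2=m^2/5$ is odd. For each arc $(a,b)\in X_i\times X_{i+1}$, let $c$ be the element that follows it in $W$, and take the blocker $\{a,b\}\cup(X_{i+2}\setminus\{c\})$. The tours are then exactly the repetitions of $W$.

Let $\ell$ be the function of $W$ with all signs negative. By Lemma 10, the point $z^0\in\mathrm{FR}(G)$ violates exactly the inequalities $r\ell\ge1$ for odd $r\ge1$, and it satisfies those of all walks shorter than $W$. One of the violated inequalities must define a facet of $\mathrm{CR}(G)$. It is $\ell\ge1$, since the others are nowhere tight on $\mathrm{CR}(G)$. ∎

## 6 Lower bounds for separation

For $z\in\mathrm{FR}(G)\setminus\mathrm{CR}(G)$, let $\lambda_G(z)$ be the minimum of $\ell_{(C,\sigma)}(z)$ over all odd $(C,\sigma)$. The largest violation is then $1-\lambda_G(z)$.

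A *$(\min,+)$-circuit* is an acyclic digraph with a designated output. Its sources are labeled by arbitrary affine functions of $z$. Each other vertex is a *gate*, which returns the sum or the minimum of its two inputs. Such circuits model dynamic programs with a fixed order of operations, such as the Bellman–Ford and Floyd–Warshall recursions on any auxiliary graph with affine edge lengths. The circuit may depend on $G$ in any way.

Lower bounds of this type go back at least to Jerrum and Snir [11]. Our final counting step follows the method of Gashkov and Sergeev [10] for monotone arithmetic circuits. The exchange argument before it handles the arbitrary affine inputs.

**Theorem 12.** *For every sufficiently large $N$ there is a hypergraph $G$ with $m=5N$ edges and $O(m^2)$ nodes such that every $(\min,+)$-circuit that computes $\lambda_G$ on $\mathrm{FR}(G)\setminus\mathrm{CR}(G)$ has $\Omega(m^5/\log^6m)$ gates.*

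*Proof.* **Step 1: the hypergraph.** Put $K:=\lceil3\log_2N\rceil$. Form a graph $H$ on $X$ by joining each pair from layers at distance two independently with probability $\frac12$. Let $\mathcal T$ be the set of all $\tau\in X_1\times\dots\times X_5$ with $\tau_i\tau_{i+2}\in H$ for every $i$.

The mean of $|\mathcal T|/N^5\in[0,1]$ is $1/32$, so $|\mathcal T|\ge N^5/64$ with probability at least $1/64$. The probability that $H$ contains a complete bipartite graph between two layers with $K+1$ vertices on each side is at most $5N^{2(K+1)}2^{-(K+1)^2}$, which tends to zero. Fix $H$ with $|\mathcal T|\ge N^5/64$ and with no such subgraph.

For each $a\in X_i$ take the blocker $\{a\}\cup X_{i+1}\cup\{c\in X_{i+2}:ac\notin H\}$. The tours of length five are now the members of $\mathcal T$, and in this proof "tour" refers only to these. Call the $5N^2$ pairs from consecutive layers *arcs*. Add every arc $\pi$ as a two-element blocker. This does not change the tours, and it completes the definition of $G$.

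Fix a small $\delta>0$. For a vector $\eta$ indexed by the arcs, modify $z^{1/6}$ by setting
$$y_{t_\pi}:=\delta-\frac{\eta_\pi}2,\qquad y_{w_a}:=\frac1{12}-\sum_{\pi\ni a}y_{t_\pi}.$$
This leaves every $y(e_a)$ unchanged. For $\eta$ in a small open neighborhood $\Omega$ of zero, the point therefore lies in $\mathrm{FR}(G)$. A tour $\tau$ with arc incidence vector $\chi_\tau$ has value
$$\ell_\tau(\eta)=c_0+\langle\chi_\tau,\eta\rangle,\qquad c_0:=\tfrac56-10\delta.$$
At $z^{1/6}$ all other odd walks have value at least one, by Lemma 10. Only finitely many walks matter, by Lemma 9. So for small enough $\delta$ and $\Omega$, the circuit computes $\min_\tau\ell_\tau(\eta)<1$ on $\Omega$. From now on we regard its sources as affine functions of $\eta$.

**Step 2: an exchange property.** Each vertex $g$ of the circuit computes the minimum of a finite set $P_g$ of affine functions. At a source this set is a singleton. At a minimum gate it is the union of the input sets, and at a sum gate it is the set of their pairwise sums.

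Let $o$ be the output. Each $\ell_\tau$ is the unique minimum on a nonempty open subset of $\Omega$, so $\ell_\tau\in P_o$. Choose a point of this subset at which distinct functions of $\bigcup_gP_g$ have distinct values. Let $p_g(\tau)$ be the member of $P_g$ that is smallest there. Then $p_o(\tau)=\ell_\tau$.

We define the vertices that $\tau$ *uses*, starting with $o$. If $\tau$ uses a sum gate, it passes to both inputs. If it uses a minimum gate $g$, it passes to one input $h$ with $p_h(\tau)=p_g(\tau)$. It uses every vertex to which it passes. By induction from the output, if $\tau$ uses $g$ and $p\in P_g$, then $\ell_\tau-p_g(\tau)+p\in P_o$.

Suppose that $\tau$ and $\tau'$ both use $g$, and put $\Delta:=p_g(\tau')-p_g(\tau)$. Then $\ell_\tau+\Delta$ and $\ell_{\tau'}-\Delta$ belong to $P_o$, so both are at least $\min_\rho\ell_\rho$ on $\Omega$. Evaluating at zero shows that $\Delta$ is linear, say $\Delta=\langle d,\cdot\rangle$. By the separating hyperplane theorem,
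$$\chi_\tau+d\in Q\quad\text{and}\quad\chi_{\tau'}-d\in Q,\qquad Q:=\operatorname{conv}\{\chi_\rho:\rho\in\mathcal T\}. \tag{2}$$

The points of $Q$ are nonnegative circulations with total flow one between consecutive layers. Thus $d$ is a circulation supported on the arcs of $\tau$ and $\tau'$, with total flow zero between consecutive layers. Flow conservation gives
$$d=\sum_I\mu_I\big(\chi_{\tau'[I]}-\chi_{\tau[I]}\big),\qquad\mu_I\ge0. \tag{3}$$
Here $I$ ranges over the maximal cyclic intervals of layers in which $\tau$ and $\tau'$ differ, and $\tau[I]$ is the set of arcs of $\tau$ with an end in a layer of $I$. In particular, $d$ vanishes on common arcs of $\tau$ and $\tau'$.

**Step 3: rich vertices.** Call $g$ *rich* if $p_g$ takes more than $K^2$ values on the tours that use $g$. We claim that at a rich vertex, each value is taken by at most $K^2$ of these tours.

Suppose instead that the set $F$ of tours that use $g$ and have some value $p$ satisfies $|F|>K^2$. Let $\tau'$ use $g$ and have another value. The vector $d\ne0$ that represents $p_g(\tau')-p$ satisfies (2) and (3) for every $\tau\in F$. The arcs on which $d$ is negative therefore belong to every tour in $F$, and they touch at least three layers. So the tours in $F$ vary in at most two layers. In some layer $j$ they take more than $K$ values. Fix this $j$.

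Again let $\tau'$ be any tour that uses $g$ and is not in $F$. The negative arcs of its vector $d$ do not touch layer $j$. Hence (3) has exactly one nonzero term, and its interval $I$ is contained in $\{j+2,j+3\}$. Consequently all tours in $F$ have the same arc $\pi$ between layers $j+2$ and $j+3$, and $\tau'$ has a different arc $\pi'$ there.

The arc $\pi'$ determines $p_g(\tau')$. To see this, fix $\tau\in F$. Then $\pi'$ determines $I$ and $\tau'[I]$, and hence determines $d$ up to the factor $\mu_I$. Two tours with the same arc $\pi'$ have the same factor, because the difference of their functions has coefficient zero on this common arc.

For each $\tau\in F$, the point $\chi_\tau+d\in Q$ is positive on $\pi'$ and sends all its flow in layer $j$ through $\tau_j$. So some tour contains both $\pi'$ and $\tau_j$. Layers $j+2$ and $j+3$ are both at distance two from layer $j$. Thus both ends of $\pi'$ are adjacent in $H$ to all elements $\tau_j$ with $\tau\in F$, and the same holds for the ends of $\pi$.

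There are more than $K$ such elements, so the choice of $H$ leaves at most $K$ possibilities for each end. Hence $p_g$ takes at most $K^2$ values. This contradiction proves the claim.

**Step 4: counting.** The output is rich and no source is. So we can assign to every tour a rich gate that it uses and from which it passes only to inputs that are not rich.

On the tours assigned to a gate $g$, the function $p_g$ takes at most $K^4$ values if $g$ is a sum gate, and at most $2K^2\le K^4$ values if it is a minimum gate. By Step 3, at most $K^6$ tours are assigned to $g$. The circuit therefore has at least $N^5/(64K^6)$ gates. ∎

Algorithms that branch on comparisons, such as Dijkstra's, are not circuits of this kind. For them we give a reduction. It uses the observation of Lincoln, Vassilevska Williams and Williams [12] that a 5-clique can be checked on cyclically consecutive triples.

**Proposition 13.** *Given a graph $H$ with $N$ vertices, one can construct in time $O(N^2)$ a hypergraph $G$ with $|V|,|E|=O(N)$ and a point $z\in\mathrm{FR}(G)$ such that $z\notin\mathrm{CR}(G)$ if and only if $H$ has a 5-clique.*

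*Proof.* Let each layer be a copy of the vertex set of $H$. For $a\in X_i$, let $D_j(a)\subseteq X_j$ consist of the copies of the vertices not adjacent to $a$, including $a$ itself. Take the blockers
$$\{a\}\cup D_{i+1}(a)\cup X_{i+2}\qquad\text{and}\qquad\{a\}\cup X_{i+1}\cup D_{i+2}(a).$$
Any two layers have cyclic distance at most two, so the tours of length five are the ordered 5-cliques. Apply Lemma 10 to $z:=z^{1/6}$. ∎

On these instances the running time bound of [7] is $O(N^5)$. A polynomially faster combinatorial separation algorithm would refute the combinatorial clique conjecture, which excludes combinatorial $O(N^{k-\epsilon})$-time algorithms for $k$-clique; see [1]. The word "combinatorial" is informal here. It excludes fast matrix multiplication, which does detect cliques faster [14].

## 7 Sign patterns

For the cut polytope, the signs of the objective single out at most one odd cycle inequality per cycle. The others can be dropped without changing the optimal value of the relaxation [13]. Del Pia and Walter ask whether their inequalities have a similar property. We show that in rank four all inequalities of a cycle can be needed.

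**Theorem 14.** *For every $k\ge4$ there are a hypergraph $G$ of rank four with $5k$ edges, a β-cycle $C$ of length $k$, and a sign vector in $\{\pm\}^{V\cup E}$ with the following property. For each of the $2^{k-1}$ odd signatures $\sigma$ of $C$, there is an objective with these signs whose maximum over $\mathrm{CR}(G)$ strictly increases when the inequality of $(C,\sigma)$ is removed.*

Removing an inequality means removing all its positive multiples. All other simple odd β-cycle inequalities remain, including the redundant ones.

*Proof.* Let $C$ be a graph cycle of length $k$, and let $T$ be the set of its $2k$ nodes and edges. Regard nodes as singletons. For each $t\in T$ add two new nodes $a_t,b_t$ and the edges $g_t:=\{a_t,b_t\}$ and $f_t:=t\cup g_t$. Prescribe a negative sign for every $f_t$ and a positive sign for all other coordinates.

Put $\varphi_t:=z_{f_t}-z_t-z_{g_t}+1$. Then $\varphi_t\ge0$ is a flower inequality of $\mathrm{FR}(G)$. At vertices of $\mathrm{ML}(G)$ we have $\varphi_t=(1-z_t)(1-z_{g_t})$. Let $\Phi$ be the affine space, of dimension $8k$, on which all $\varphi_t$ vanish.

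Fix $\sigma$, put $h:=\ell_{(C,\sigma)}-1$, and let $P$ be the relaxation that remains after removing $h\ge0$. Every function $\ell$ is a nonnegative integer combination of finitely many building blocks, each nonnegative on $\mathrm{FR}(G)$. By Dickson's lemma, finitely many of the remaining inequalities therefore describe $P$.

We claim that $h<0$ somewhere on $P\cap\Phi$. The inequality $h\ge0$ is an odd cycle inequality of a chordless cycle, so it defines a facet of the multilinear polytope of the graph $C$ [15]. Extending its tight vertices by $z_{a_t}=z_{b_t}=1$ gives points of $\mathrm{ML}(G)\cap\Phi$ that span an affine space of dimension $2k-1$.

For each $t$, one of these points has $z_t=1$, because $h$ is not a multiple of $z_t$. At that point we may change $z_{a_t}$ and $z_{b_t}$ freely without leaving $\Phi$. This gives three further independent directions for each $t$. Hence $\mathrm{ML}(G)\cap\Phi\cap\{h=0\}$ has dimension $8k-1$. Extending a vertex that is not tight shows that $\mathrm{ML}(G)\cap\Phi$ has dimension $8k$.

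If the claim failed, $h\ge0$ would thus define a facet of $P\cap\Phi$. Some inequality $h'\ge0$ in the description of $P$ would then satisfy
$$h'=\alpha h+\sum_{t\in T}\mu_t\varphi_t,\qquad\alpha>0.$$
For each edge $e$ of $C$, the coefficients of $z_e$ and $z_{f_e}$ in $h'$ add up to $\pm2\alpha$. So $h'$ involves at least four edge variables and is not one of the inequalities defining $\mathrm{FR}(G)$. It must come from a closed walk.

The edge $g_t$ meets only one other edge, so it lies on no closed walk. Its coefficient $-\mu_t$ in $h'$ is therefore zero for every $t$. Then $h'=\alpha h$, which was removed. This proves the claim.

The function $-h-3\sum_t\varphi_t$ is thus nonpositive on $\mathrm{CR}(G)$ and positive somewhere on $P$. The coefficients of the variables in $h$ have absolute value at most two. So this function has the prescribed signs, except for zero coefficients at the nodes $a_t$ and $b_t$. Replacing these zeros by sufficiently small positive numbers preserves the strict gap. ∎

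## 8 Discussion and conclusions

Closed walks contribute real strength to $\mathrm{CR}(G)$. By Theorems 5 and 7, an implementation that keeps only β-cycles can discard facets of the multilinear polytope and lose almost the whole improvement of the bound.

The separation bounds have a narrower scope. Theorem 12 is unconditional but concerns circuits, and Proposition 13 is a reduction. Neither excludes a faster algebraic algorithm, or a faster algorithm for a larger class of valid inequalities.

Such a larger class may be worth seeking. The long walk in Theorem 11 is essential for $\mathrm{CR}(G)$, but for $N\ge3$ it does not define a facet of $\mathrm{ML}(G)$. Indeed, $z_e=1$ forces $N$ of its summands to be at least one, so every edge variable vanishes on its face. It would be interesting to find a class that implies the simple odd β-cycle inequalities and can be separated faster by combinatorial means. We also leave open whether Theorems 8 and 14 hold in rank three.
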